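# Load-optimal transmit powers in random wireless networks: a threshold at path-loss exponent four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations (BSs) form a Poisson point process on the plane and carry the elastic traffic of their Voronoi cells. We give each BS its own transmit power and ask which stationary choice of powers minimizes the average load. We work in the interference-limited, low SINR regime, with path loss $r^{-\eta}$ and independent log-normal shadowing between each cell and each interferer. For $2<\eta<4$, with or without shadowing, an optimal allocation exists and is unique up to a common factor. It can be normalized so that the power and the ratio of cell area to power have moments of all orders. For $\eta>4$ and non-zero shadowing, the infimum of the load cannot be approached while these two quantities have bounded moments of some order $p>2$. The case $\eta=4$ is left open.

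## I. Introduction

In flow-level models of cellular networks, each base station (BS) is a queue whose behavior is governed by its *load*. Combes and Altman [1] studied the load of the typical cell when the BSs form a Poisson point process (PPP). For elastic traffic at low signal to interference plus noise ratio (SINR), and negligible noise, they found an average load proportional to $2/(\eta-2)$, where $\eta$ is the path-loss exponent. The transmit power, common to all BSs, cancels out.

Ratios of powers do not cancel. A BS with a large cell gains much from raising its power, and a BS with a small cell loses little by lowering it. It is therefore natural to look for the best powers. In a finite network this is a convex program. In an infinite network, small adjustments between neighbors may accumulate over long distances, and it is not clear that a best allocation exists.

<u>Related work</u>:

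Loads in networks with several prescribed power levels are studied in [2]. For finite networks, [3] optimizes powers under load coupling, and [4] exploits convexity in the logarithms of the powers. Our finite problem is the balancing of a non-negative matrix [5]. The related Sinkhorn scaling of random matrices with independent entries is studied in [6]. We know of no work on the existence of load-optimal powers for a PPP.

The closest mathematical results concern nearest-neighbor models on a lattice. Disorder destroys stationary states of two-dimensional interfaces [7], [8], by arguments that go back to [9], [10]. Our proof for $\eta>4$ belongs to this family. For $\eta<4$ we combine a variance inequality with an energy estimate, as is done in stochastic homogenization [11], [12]. We also use an $H^2$ estimate on configuration space, whose use for Poincaré inequalities we take from [13].

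<u>Our contribution</u>:

We show that the answer changes at $\eta=4$. Below this value the optimum exists and has all moments (Theorem 2). Above it, and with shadowing, the moments of order $p>2$ diverge along every minimizing sequence (Theorem 3).

The optimality equation is nonlinear and of infinite range, and its coefficients degenerate on small or thin cells. Two tools handle this. The first is a deterministic bound on the optimal loads. The second bounds the variance of a function of the BS locations by its response to *relative* displacements of the BSs.

Section II defines the problem. Section III treats finite networks, section IV treats the plane, and section V lists what remains open. The longer proofs are in the appendices.

## II. The model

### A. The basic model

Let $\Phi$ be a PPP on $\mathbb R^2$. By scaling we take its intensity to be $1$. We write $\mathbb P^0,\mathbb E^0$ for the Palm probability and expectation, and we use the Campbell formula and the mass transport principle freely [14]. BS $x$ serves its Voronoi cell $\mathcal C_x$, whatever the powers. This cell has area $A_x$ and radius $r_x=\max_{z\in\mathcal C_x}|z-x|$. BS $x$ transmits at all times, with power $P_x=e^{u_x}$.

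**Assumption 1 (Propagation).** The path loss is $r^{-\eta}$ with $\eta>2$. The interference from BS $y$ in cell $\mathcal C_x$ is multiplied by $G_{xy}=e^{\sigma\xi_{xy}}$, where $\sigma\ge0$. Given $\Phi$, the $\xi_{xy}$ are independent standard normal variables, one for each ordered pair $x\ne y$.

**Assumption 2 (Elastic traffic, low SINR, no noise).** The data rate is proportional to the signal to interference ratio, and the load is the integral of the inverse rate over the cell.

Up to a constant factor, the load of BS $x$ is then
$$\rho_x=\sum_{y\ne x}j_{xy},\qquad j_{xy}=a_{xy}\frac{P_y}{P_x},\qquad a_{xy}=G_{xy}b_{xy},\qquad b_{xy}=\int_{\mathcal C_x}\frac{|z-x|^\eta}{|z-y|^\eta}\,dz .$$
With equal powers, $\rho_0$ is the typical load of [1] in this regime.

We write $[w]=[w]_{xy}=w_y-w_x$ and $k(z)=(1+|z|)^{-\eta}$. The quantity $\bar a_{xy}=\sqrt{a_{xy}a_{yx}}=\sqrt{j_{xy}j_{yx}}$ does not depend on the powers. A function on the BSs is identified with a function on the plane that is constant on each cell. Positive constants $c,C$ may change from line to line.

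### B. Power allocations

An *allocation* is a family of positive powers that is jointly stationary with $(\Phi,\xi)$. It may depend on the whole network and on additional randomness. Its average load is $\bar\rho(P)=\mathbb E^0[\rho_0]$. It is *optimal* if it attains $\rho^\star=\inf_P\bar\rho(P)$. We measure its spread by
$$M_p(P)=\mathbb E^0[P_0^p]\;\mathbb E^0[(A_0/P_0)^p],$$
which is unchanged when all powers are multiplied by a constant.

The *imbalance* $f_x=\sum_y(j_{xy}-j_{yx})$ is the load that BS $x$ suffers minus the load that it causes. An allocation is *balanced* if $f\equiv0$.

**Proposition 1.**
- (i) An allocation with finite average load is optimal if and only if it is balanced.
- (ii) Two jointly stationary optimal allocations have the same ratios $P_y/P_x$.
- (iii) Replacing $u$ by its conditional expectation given $(\Phi,\xi)$, when $u_0$ is integrable, increases neither $\bar\rho$ nor either factor of $M_p$.

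*Proof.* For a bounded stationary field $d$, mass transport gives
$$\mathbb E^0\sum_yj_{0y}[d]_{0y}=-\mathbb E^0[f_0d_0].\tag{1}$$
The left side is the derivative of $\bar\rho(Pe^{td})$ at $t=0$. Taking $d=\operatorname{sign}f$ shows that an optimal allocation is balanced.

Conversely, let $P$ be balanced and let $P'$ have finite average load. If necessary, couple them independently given $(\Phi,\xi)$. Put $d=u'-u$, and let $d^M$ be its truncation to $[-M,M]$. Since $je^{[d^M]}\le j+j'$, dominated convergence, (1) and Fatou's lemma give
$$\bar\rho(P')-\bar\rho(P)=\lim_M\mathbb E^0\sum_yj_{0y}B([d^M])\ge\mathbb E^0\sum_yj_{0y}B([d]),$$
where $B(t)=e^t-1-t$. This proves (i) and (ii). Statement (iii) is Jensen's inequality. ∎

## III. Finite networks

Consider the same model on the flat square torus of side $L$, with the torus distance. The total load is coercive and strictly convex in $u$ modulo constants. It thus has a unique minimizer with $\int u=0$, and this minimizer is balanced.

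Fix a smooth probability density $\gamma$ supported in the unit disk, and put $\gamma_R(z)=R^{-2}\gamma(z/R)$. The next result, proved in appendix B-A, says that the optimal power profile is flat on large scales.

**Theorem 1.** Let $2<\eta<4$, $\sigma\ge0$ and $\beta=(4-\eta)/4$. There are numbers $\epsilon_L\to0$ such that, for large $L$, the following holds with probability at least $1-L^{-10}$.
- (i) For all $z_0$ and all powers of two $R\in[L^{\epsilon_L},L/10]$,
$$\Big|\int\gamma_R(z-z_0)u(z)\,dz\Big|\le R^{-\beta}.$$
- (ii) Both $\max_xP_x$ and $\max_xA_x/P_x$ are at most $L^{o(1)}$, with a deterministic $o(1)$.

## IV. Plane networks

A heuristic in the style of [9], which we do not use in the proofs, locates the threshold. At a small wave number $\omega$, the imbalance of equal powers has random amplitude of order $|\omega|$. The restoring force is of order $|\omega|^{\eta-2}$ for $\eta<4$, and of order $|\omega|^2$ for $\eta>4$. The response is square integrable near $\omega=0$ in the first case only.

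### A. Slow attenuation

**Theorem 2.** Under assumptions 1 and 2, let $2<\eta<4$ and $\sigma\ge0$. There is an optimal allocation $P$, which is a function of $(\Phi,\xi)$, such that $M_p(P)<\infty$ for all $p\ge1$. Every optimal allocation differs from it by a factor common to all BSs.

The proof is in appendix B-B. Thermal noise $N_0$ adds $N_0P_x^{-1}\int_{\mathcal C_x}|z-x|^\eta dz$ to the load, which leads to the following.

**Corollary 1.** For $2<\eta<4$, the infimum of the average load with noise, under the constraint $\mathbb E^0[P_0]\le\bar P$, is $\rho^\star+O(N_0/\bar P)$.

*Proof.* Scale the allocation of Theorem 2 to have mean $\bar P$. The added term is between $0$ and $N_0r_0^\eta A_0/P_0$, and $r_0$ has all moments. ∎

### B. Fast attenuation

**Theorem 3.** Under assumptions 1 and 2, let $\eta>4$, $\sigma>0$ and $p>2$. For every finite $M$,
$$\inf\{\bar\rho(P):M_p(P)\le M\}>\rho^\star .$$
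In particular, no optimal allocation has $M_p(P)<\infty$.

The proof is in appendix B-C. The shadowing may be arbitrarily weak.

## V. Conclusion

In the low SINR model, distant interferers tie the optimal powers together when $\eta<4$. When $\eta>4$ and there is shadowing, every bound on the spread $M_p$, $p>2$, has a cost in average load. We have not settled the case $\eta=4$, nor the case $\eta>4$ without shadowing. Theorem 3 does not exclude an optimum with $M_p=\infty$ for all $p>2$. Data rates given by the full Shannon formula are not covered.

## Appendix A. Auxiliary results on Voronoi cells

### A. Interference coefficients

**Lemma 1.** On the plane, or on the torus when $r_x<L/4$, we have, up to factors depending only on $\eta$,
$$b_{xy}\asymp A_x\Big(\frac{r_x}{r_x+|x-y|}\Big)^\eta .\tag{2}$$
In particular,
$$cA_x\min(1,A_x)^{\eta/2}k(x-y)\le b_{xy}\le CA_x(1+r_x)^\eta k(x-y).\tag{3}$$

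*Proof.* For $z\in\mathcal C_x$ we have $|z-y|\ge\max(|z-x|,|x-y|/2)$, so $|z-y|\asymp|z-x|+|x-y|$. Shrinking $\mathcal C_x$ by a factor $4$ towards its farthest point from $x$ gives a subset of area $A_x/16$ on which $|z-x|\ge r_x/2$. This proves (2), and (3) follows from $A_x\le\pi r_x^2$. ∎

We also use standard consequences of the void probabilities. The radius $r_0$ has all Palm moments. The number of cells meeting a unit square, and their radii, have all moments. The distance to the nearest BS gives $\mathbb P^0(A_0<t)\le4t$, so $\log A_0$ has all moments.

### B. Good configurations

On the torus, condition on the number $N\in[L^2/2,2L^2]$ of BSs, so that their locations are independent and uniform. Put
$$\Lambda=e^{(\log L)^{2/3}},\qquad n_0=\lceil(\log\log L)^{1/2}\rceil,\qquad\tau=L^{-(\log\log L)^{-1/3}}.$$
A configuration is *good* if:
- (G1) every disk of radius $\Lambda$ contains a BS;
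- (G2) every disk of radius $1$ contains at most $\Lambda$ BSs;
- (G3) every disk of radius $\tau$ contains at most $n_0$ BSs;
- (G4) $\sigma|\xi_{xy}|\le\log\Lambda$ for all $x\ne y$.

In particular $r_x\le\Lambda$ for all $x$. Let $\mathcal G$ be the smaller event defined with the radii $\Lambda/2$, $2$, $2\tau$ and the bound $\frac12\log\Lambda$. By union bounds, $\mathbb P(\mathcal G^c)$ decays faster than any power of $L$. For (G3) the bound is $N(C\tau^2)^{n_0}$.

We write $X\lessapprox Y$ if $X\le L^{o(1)}Y$, where the $o(1)$ is deterministic and uniform in $N$, the BSs, $R$ and $z_0$. Thus $\Lambda^C\lessapprox1$ and $1/\tau\lessapprox1$.

### C. A strain estimate

Given velocities $v_x\in\mathbb R^2$ of the BSs, define the *strain* $s_{xy}=|v_x-v_y|/|x-y|$. Let $l_{xy}$ be the length of $\mathcal C_x\cap\mathcal C_y$, and set
$$\|v\|^2=\frac1{L^2}\sum_x|v_x|^2+\sum_{0<|x-y|\le L/4}\kappa_{xy}s_{xy}^2,\qquad\kappa_{xy}=\frac1{(1+|x-y|)^2}+\frac{l_{xy}^2}{A_x\log(e+1/|x-y|)} .$$

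**Lemma 2.** Let $H$ be a smooth symmetric function of the $N$ locations, and let $\mathbb 1_{12}$ be the indicator of (G1) and (G2). Then, uniformly in $H$,
$$\mathbb E\big[\mathbb 1_{12}\|\nabla H\|^2\big]\lessapprox\mathbb E[(\Delta H)^2].$$

*Proof.* Write $H_{xy}=\nabla_x\nabla_yH$. Fourier series give
$$\mathbb E\sum_x|\nabla_xH|^2\le L^2\,\mathbb E(\Delta H)^2,\qquad\mathbb E\sum_{x,y}|H_{xy}|^2=\mathbb E(\Delta H)^2 .\tag{4}$$
Take two labelled BSs and write $x,y=o\mp\frac\delta2e^{i\varphi}$, with $\delta\le L/4$. Condition on $o$, $\delta$ and the other BSs. The angle $\varphi$ is uniform, and we denote its average by $\langle\cdot\rangle$.

A half turn exchanges the two BSs. By symmetry of $H$, the vector $D(\varphi)=\nabla_xH-\nabla_yH$ satisfies $D(\varphi+\pi)=-D(\varphi)$. Hence $|D|\le\frac12\int_0^{2\pi}|D'|$, and for $v=\nabla H$,
$$\sup_\varphi s_{xy}^2\le C\big\langle|H_{xx}|^2+|H_{xy}|^2+|H_{yy}|^2\big\rangle .\tag{5}$$

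We claim that
$$\langle\mathbb 1_{12}\kappa_{xy}\rangle\le\Lambda^C(1+\delta)^{-2}.\tag{6}$$
Only the term with $l=l_{xy}$ needs attention, and it vanishes unless $\delta\le2\Lambda$. Choose axes with $x=0$ and $y=\delta e_1$. The triangle spanned by $x$ and the edge gives $A_x\ge l\delta/4$, so $l^2/A_x\le8\Lambda/\delta$.

For a second bound, let $z=(\delta/2,z_2)$ be an endpoint of the edge with $|z_2|\ge l/2$. The ray from $z/2$ in direction $-e_1$ leaves the cell at a point $z/2-te_1$, and $A_x\ge t|z_2|/2$ by convexity. This point lies on the bisector of $x$ and a BS $x'$. Put $n=x'/|x'|$, so that $n_1<0$. Since $|x'|/2\ge\max(0,z\cdot n)$,
$$t\ge t|n_1|=\tfrac12|x'|-\tfrac12z\cdot n\ge\tfrac12|z\cdot n| .$$
It follows that $|z_2n_2|\le2t+\delta/2$, and so $l^2|n_2|\le4lt+l\delta\le20A_x$. As $n_1<0$, we have $x'\ne y$ and $|x'-o|\ge|x'-x|$. In the original axes this gives $|n_2|\ge|\sin(\varphi-\arg(x'-o))|$. Therefore
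$$\frac{l^2}{A_x}\le\sum_{x'\ne x,y:\ |x'-o|\le3\Lambda}\min\Big(\frac{8\Lambda}\delta,\frac{20}{|\sin(\varphi-\arg(x'-o))|}\Big).$$
There are at most $\Lambda^C$ terms, each with average at most $C\log(e+\Lambda/\delta)$. This proves (6).

If (G2) holds for one $\varphi$, then for every $\varphi$ each unit disk contains at most $\Lambda+2$ BSs. On the latter event, $\sum_y(1+|x-y|)^{-2}\le C\Lambda\log L$ for all $x$. Multiply (5) and (6), sum over pairs, and use (4). ∎

## Appendix B. Proofs

### A. Proof of Theorem 1

Steps 1 to 4 are deterministic. They concern a good configuration with distinct BSs. By balance, $\rho_x=\sum_yj_{xy}=\sum_yj_{yx}$.

**Step 1: all loads are at most $\Lambda^C$.** Call a pair $(x,y)$ *inner* if $r_x+|x-y|\le r_y/2$. For distinct $x,y,x'$, (2) and the triangle inequality give an analogue of the 3G inequality of potential theory:
$$b_{xy}b_{yx'}\le Cb_{xx'}A_y\Big(\frac{r_y}{r_x+|x-y|}+\frac{r_y}{r_y+|y-x'|}\Big)^\eta .$$
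The power $P_y$ cancels in $j_{xy}j_{yx'}$. So if $(x,y)$ is not inner,
$$j_{xy}j_{yx'}\le\Lambda^Cj_{xx'}\big(k(x-y)+k(x'-y)\big).$$
By (3), this also holds for $x'=x$ with $j_{xx}$ read as $1$.

Let $S_y\le\rho_y$ be the sum of $j_{xy}$ over those $x$ for which $(x,y)$ is not inner. Summing over these $x$ and all $x'\ne y$ gives
$$S_y^2\le S_y\rho_y\le\Lambda^C(1+\rho_{\max}).$$
Let $\mathcal S$ consist of $y$ and the BSs from which a chain of inner pairs leads to $y$. Radii at least double along such a chain. Hence $\mathcal S$ lies within distance $r_y$ of $y$, and $|\mathcal S|\le\Lambda^C$. An inner pair that ends in $\mathcal S$ starts in $\mathcal S\setminus\{y\}$, so
$$\sum_{x\in\mathcal S}\rho_x\le\sum_{x\in\mathcal S}S_x+\sum_{x\in\mathcal S\setminus\{y\}}\rho_x .$$
Thus $\rho_{\max}\le\Lambda^C\sqrt{1+\rho_{\max}}$, which proves the claim.

**Step 2: small cells.** Call $x$ *large* if $A_x\ge\Lambda^{-2}$. By (3) and step 1,
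$$\sum_yk(x-y)P_y\le\Lambda^CP_x\quad\text{for large }x.\tag{7}$$
In particular, large BSs within distance $C\Lambda$ have equal powers up to a factor $\Lambda^C$.

For any $x$, the disk of radius $3\Lambda$ about $x$ is covered by at most $C\Lambda^3$ cells, and $A_x\le\pi\Lambda^2$. We may therefore choose a large BS $x^*\ne x$ within distance $4\Lambda$ of $x$. The map $x\mapsto x^*$ is at most $\Lambda^C$ to one. With $Q_x=P_x/P_{x^*}$, we prove
$$A_x\lessapprox Q_x\lessapprox j_{x^*x}\le\rho_x\lessapprox Q_x\lessapprox\sqrt{A_x}.\tag{8}$$
By (3) and (7), $\Lambda^{-C}Q_x\le j_{x^*x}\le\rho_x\le\Lambda^CA_x/Q_x$. This gives the second, third and last inequalities.

Put $V=\max(1,\max_xA_x/Q_x)$. If $|x-y|\le1$ or $y=x^*$, then $j_{yx}\le\Lambda^CVQ_x$. For any other $y$, (2) gives
$$j_{yx}\le\Lambda^CQ_x\,j_{yx^*}.\tag{9}$$
Summing, $\rho_x\le\Lambda^CVQ_x$. It remains to show that $V\lessapprox1$.

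Suppose $V=A_x/Q_x$. For $0<|x-y|\le1$,
$$\Lambda^CA_x\ge\rho_x\ge j_{xy}\ge\Lambda^{-C}b_{xy}Q_y/Q_x\ge\Lambda^{-C}b_{xy}A_y/A_x .$$
By (2), and trivially for $y=x$,
$$A_y\le\Lambda^Cr_x^2(1+|x-y|/r_x)^\eta .$$
Let $0=\delta_0\le\delta_1\le\cdots$ be the distances from $x$ to the BSs, capped at $1$, and put $t_i=1+\delta_i/r_x$. The open disk of radius $\delta_{i+1}/2$ about $x$ is covered by the cells of the first $i+1$ BSs. Comparing areas gives $t_{i+1}\le\Lambda^Ct_i^{\eta/2}$ for $i<n_0$.

Hence $\log t_{n_0}\le C^{n_0}\log\Lambda=o(\log L)$. Since $\delta_{n_0}\ge\tau$ by (G3), we get $1/r_x\lessapprox1$. Now (2) and step 1 give $V=A_x/Q_x\lessapprox j_{xx^*}\lessapprox1$.

**Step 3: the linearized equation.** Fix $z_0$ and $1\le R\le L/10$. Put
$$g=\gamma_R(\cdot-z_0)-L^{-2},\qquad g_x=\int_{\mathcal C_x}g,\qquad\bar g_x=\sup_{\mathcal C_x}|g|,\qquad F=\sum_xg_xu_x .$$
Then $\sum g_x=0$, $\sum\bar g_x\lessapprox1$ and $\sum\bar g_x^2\lessapprox R^{-2}$. Let $w$ solve
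$$\sum_y(j_{xy}+j_{yx})(w_x-w_y)=g_x,\tag{10}$$
and put $\mathcal E=\sum_{x,y}j[w]^2=\sum g_xw_x$ and $\omega_x^2=\rho_x^{-1}\sum_yj_{xy}[w]^2$. We show that
$$\mathcal E+\sum_x\omega_x^2\lessapprox R^{\eta-4}.\tag{11}$$

Join $x$ to $y$ by the path $x,x^*,y^*,y$. We have $A_x\lessapprox j_{x^*x}$ by (8). If $x^*\ne y^*$, we also have $k(x-y)\lessapprox\bar a_{x^*y^*}\le j_{x^*y^*}+j_{y^*x^*}$. Therefore
$$\iint k(z-z')(w(z)-w(z'))^2\,dz\,dz'\lessapprox\sum_{x,y}A_xA_yk(x-y)[w]^2\lessapprox\mathcal E .$$
So the averages of $w$ against $\gamma_r$ and $\gamma_{2r}$, centered at $z_0$, differ by $\lessapprox r^{(\eta-4)/2}\sqrt{\mathcal E}$. For $r\asymp L$ the same bound compares them with the mean over the torus. Because $\eta<4$, the sum over $r=R,2R,4R,\dots$ is geometric. It gives $\mathcal E\lessapprox R^{(\eta-4)/2}\sqrt{\mathcal E}$, which is the bound on $\mathcal E$.

Next put $e_x=|w_x-w_{x^*}|$ and
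$$E_x^2=\bar g_x^2+\sum_y(j_{x^*y}+j_{yx^*})(w_y-w_{x^*})^2,$$
so that $\sum E_x^2\lessapprox R^{\eta-4}$. If $|x-y|\le1$, then $|w_y-w_{x^*}|\le e_y+L^{o(1)}E_x$. If $|x-y|>1$ and $y\ne x^*$, then (2), (8) and (9) give
$$j_{yx}/\rho_x\lessapprox j_{yx^*},\qquad j_{xy}/\rho_x\le j_{xy}/j_{xx^*}\lessapprox j_{x^*y}.$$
By (10), $w_x-g_x/(2\rho_x)$ is the average of the $w_y$ with weights $(j_{xy}+j_{yx})/(2\rho_x)$. By (8), $|g_x|/\rho_x\lessapprox\bar g_x$, and $x^*$ has weight at least $\nu=L^{-o(1)}$. Consequently
$$e_x\le(1-\nu)\max_{|y-x|\le1}e_y+L^{o(1)}E_x,\qquad\omega_x\lessapprox\max_{|y-x|\le1}e_y+E_x .$$
Iterating, $e_x\lessapprox\sum_{n\ge0}(1-\nu)^n\max_{|y-x|\le n}E_y$. By (G2), the $n$-th maximum has $\ell^2$ norm at most $C\Lambda(n+1)\|E\|_{\ell^2}$. This proves (11).

**Step 4: sensitivity of $F$.** Let $Y=\log(e+1/\min_{x\ne y}|x-y|)$. We show that
$$|F|\lessapprox1,\qquad|\nabla_\xi F|\lessapprox R^{-2\beta},\qquad|\partial_vF|\lessapprox R^{-2\beta}\sqrt Y\,\|v\| ,\tag{12}$$
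where $\partial_v$ is the derivative when the BSs move with velocities $v$. The $a_{xy}$ are locally Lipschitz while the BSs remain distinct, and $u$ modulo constants is a smooth function of them. So $F$ is locally Lipschitz.

Balance says that $\sum j[w]=0$ for every fixed $w$. Differentiating this and using (10) gives, for any variation $\partial$,
$$\partial F=-\sum_{x,y}j_{xy}[w]\,\partial\log a_{xy}+\sum_xu_x\,\partial g_x .\tag{13}$$
In particular $|\nabla_\xi F|^2\le\sigma^2\rho_{\max}\mathcal E$, which is the second bound in (12).

We need two facts about $\|v\|$. Define
$$m_x^2=L^{-2}|v_x|^2+\sum_{y:\,0<|x-y|\le L/4}(1+|x-y|)^{-2}s_{xy}^2,$$
so that $\sum m_x^2\le\|v\|^2$.

First, $s_{xy}\lessapprox m_x+m_y$. This is immediate if $|x-y|\le\Lambda$ or $|x-y|\ge L/8$. Otherwise, average the inequality $|v_x-v_y|^2\le2|v_x-v_{x'}|^2+2|v_y-v_{x'}|^2$ over the BSs $x'$ within distance $|x-y|$ of $x$. There are at least $c|x-y|^2/\Lambda^2$ of them. With step 1, we obtain $\sum j_{xy}s_{xy}^2\lessapprox\|v\|^2$.

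Second, for $r\ge\Lambda$, the root mean square of $|v_x|$ over the BSs within distance $r$ of $z_0$ is $\lessapprox\|v\|$. Indeed, by the first fact it changes by $\lessapprox\|v\|$ when $r$ doubles, and it is at most $\sqrt2\|v\|$ for $r\ge L$.

Now work in the frame that moves with $x$. The edge $\mathcal C_x\cap\mathcal C_{x'}$ has normal speed at most $r_xs_{xx'}$. On $\mathcal C_x$, the integrand of $b_{xy}$ is at most $Cb_{xy}/A_x$, and its logarithmic derivative is at most $2\eta s_{xy}$ in absolute value. Hence
$$|\partial_v\log a_{xy}|\le Cs_{xy}+C\Lambda\frac{T_x}{\sqrt{A_x}},\qquad T_x=\frac1{\sqrt{A_x}}\sum_{x'}l_{xx'}s_{xx'} .$$
A cell has at most $\Lambda^C$ edges, so $\sum T_x^2\lessapprox Y\|v\|^2$. The first sum in (13) is bounded in absolute value by
$$C\sqrt{\mathcal E}\Big(\sum j_{xy}s_{xy}^2\Big)^{1/2}+C\Lambda\sum_x\frac{\rho_x}{\sqrt{A_x}}\,T_x\omega_x ,$$
which is $\lessapprox R^{-2\beta}\sqrt Y\|v\|$ by (8) and (11).

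Neither $F$ nor the second sum in (13) changes when a constant is added to $u$. Take $u=0$ at some large BS. By (7) and (8), $|u_x|\le C\log L+\log^+(1/A_x)$. Thus $\sqrt{A_x}|u_x|\lessapprox1$, and $|F|\lessapprox1$. Moreover,
$$|\partial_vg_x|\le CA_xR^{-3}|v_x|\,\mathbb 1\{|x-z_0|\le R+\Lambda\}+\Lambda\bar g_x\sqrt{A_x}\,T_x .$$
By the second fact and Cauchy–Schwarz, the second sum in (13) is $\lessapprox R^{-1}\sqrt Y\|v\|$. As $2\beta<1$, this proves (12). The same bound on $u$ gives $|\nabla_{z_0}F|\lessapprox R^{-1}$.

**Step 5: concentration.** Let $\theta=(1-2L\operatorname{dist}(\cdot,\mathcal G))_+$, with the Euclidean distance on the space of locations and variables $\xi$. For large $L$, its support consists of good configurations. Put $Z=\theta F$. Translating all BSs by a uniform vector preserves their law and $\theta$, and averages $F$ to zero. So $\mathbb EZ=0$.

By (12), $Z$ is bounded, $|\nabla_\xi Z|\le\Gamma$ and $|\partial_vZ|\le\Gamma\,\mathbb 1_{12}\|v\|$, where
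$$\Gamma=L^{o(1)}\big(R^{-2\beta}\sqrt Y+L^2\mathbb 1_{\mathcal G^c}\big).$$
Two BSs lie within distance $t$ with probability at most $CL^2t^2$. Hence $\|\Gamma\|_p\lessapprox R^{-2\beta}$ for each fixed $p$.

We claim that, for each fixed integer $p\ge1$,
$$\operatorname{Var}(Z^p)\lessapprox\mathbb E[Z^{2p-2}\Gamma^2].\tag{14}$$
The Gaussian Poincaré inequality bounds the expected conditional variance given the locations. The conditional mean $U$ of $Z^p$ is a bounded symmetric function of the locations. It is locally Lipschitz outside the set where two BSs coincide. This set has codimension two, so it contributes nothing to an integration by parts. For a symmetric trigonometric polynomial $H$, Lemma 2 then gives
$$|\mathbb E[U\Delta H]|=|\mathbb E[\partial_{\nabla H}U]|\lessapprox\mathbb E[Z^{2p-2}\Gamma^2]^{1/2}\,\|\Delta H\|_2 .$$
The functions $\Delta H$ are dense among the centered symmetric functions in $L^2$. This proves (14).

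By Hölder's inequality, $\|Z\|_{2p}^{2p}\le(\mathbb EZ^p)^2+L^{o(1)}\|Z\|_{2p}^{2p-2}\|\Gamma\|_{2p}^2$. The usual induction over $p=1,2,4,\dots$ gives $\|Z\|_p\lessapprox R^{-2\beta}$ for every fixed $p$.

Fix $\epsilon>0$. For $R\ge L^\epsilon$, the probability that $|F|>R^{-\beta}/2$ now decays faster than any power of $L$. So does the probability that $N\notin[L^2/2,2L^2]$. Take a union bound over $R$ and over $z_0$ in a grid of mesh at most $1$, and use the bound on $\nabla_{z_0}F$. Letting $\epsilon=\epsilon_L$ decrease slowly to $0$ proves (i), on an event where the configuration is good.

For (ii), apply (i) at a large BS $x$, with $R\asymp L^{\epsilon_L}$. By (7) and (8), each cell $\mathcal C_y$ that meets the support of $\gamma_R(\cdot-x)$ satisfies
$$|u_y-u_x|\le o(\log L)+\log^+(1/A_y).$$
There are at most $\Lambda^CR^2$ such cells. For a large constant $C'$, those with $A_y<\Lambda^{-C'}$ therefore contribute at most $1$ to the $\gamma_R$-average of the last term. The others contribute $O(\log\Lambda)$. Thus $|u_x|=o(\log L)$ for all large $x$, and (8) gives (ii). ∎

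### B. Proof of Theorem 2

**Step 1: approximate solutions.** For $L=2^n$, tile the plane by squares of side $L$, with a uniform shift drawn independently for each $n$. View each square as a torus. Call it *successful* if its configuration is good and satisfies the conclusions of Theorem 1.

Let $u^n_x$ be the torus optimum if $x$ lies in a successful square, at distance more than $\sqrt L$ from the boundary. For such $x$, the torus cell and the plane cell coincide. Otherwise put $u^n_x=0$. These allocations are jointly stationary, and
$$P^n_x\lessapprox1,\qquad1/P^n_x\lessapprox1+1/A_x,\qquad j^n_{xy}\lessapprox\hat a_{xy}:=G_{xy}(1+r_x)^{\eta+2}k(x-y).\tag{15}$$
The sum $\sum_y(\hat a_{0y}+\hat a_{y0})$ has all Palm moments, by Minkowski's inequality over unit squares. Its part over $|y|>t$ has mean $O(t^{2-\eta})$. In particular, each moment of $u^n_0$ and of the imbalance $f^n_0$ is $\lessapprox1$.

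Let $\mathcal A_n$ be the event that the origin lies in a successful square, at distance more than $3\sqrt L$ from its boundary. Then $\mathbb P^0(\mathcal A_n^c)=O(L^{-1/2})$. On $\mathcal A_n$, the terms of $f^n_0$ with $|y|\le\sqrt L$ equal the corresponding torus terms. The torus is balanced, and its other terms total $\lessapprox L^{1-\eta/2}$. Hence $\mathbb E^0|f^n_0|\le L^{-c}$ for large $n$.

**Step 2: consecutive scales.** Put $d=u^{n+1}-u^n$. The function $t\mapsto a_{xy}e^t-a_{yx}e^{-t}$ has derivative at least $2\bar a_{xy}$. Mass transport and Hölder's inequality therefore give
$$\mathbb E^0\sum_y\bar a_{0y}[d]^2\le\mathbb E^0\sum_y(j^{n+1}_{0y}-j^n_{0y})[d]=-\mathbb E^0[(f^{n+1}_0-f^n_0)d_0]\le L^{-c_1}$$
for some $c_1>0$.

Take a power of two $R\asymp L^\alpha$, with $0<\alpha<1/4$. Outside an event of probability $L^{-c}$, the events $\mathcal A_n$ and $\mathcal A_{n+1}$ hold, $A_0\ge1/R$, and $\sum_y\bar a_{0y}[d]^2\le L^{-c_1/2}$. Theorem 1 then gives $|\int\gamma_Rd|\le2R^{-\beta}$.

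On the same event, at most $R^3$ cells $\mathcal C_y$ meet the support of $\gamma_R$. For those with $y\ne0$, (3) and $\eta<4$ give $\bar a_{0y}\ge R^{-C}A_y^2$ for large $n$, with $C$ independent of $\alpha$. So
$$\Big|d_0-\int\gamma_Rd\Big|\le R^CL^{-c_1/4}.$$
Choosing $\alpha$ small, we obtain $c_2>0$ such that, for large $n$,
$$\mathbb P^0\big(|u^{n+1}_0-u^n_0|>L^{-c_2}\big)\le L^{-c_2}.\tag{16}$$

**Step 3: the limit.** By (16) and the Borel–Cantelli lemma, $u^n$ converges almost surely to a finite stationary field $u$. Combine (15) and (16) with $|e^s-e^t|\le\max(e^s,e^t)\min(1,|s-t|)$. By Hölder's inequality and mass transport, the quantities
$$\|P^{n+1}_0-P^n_0\|_p,\qquad\Big\|\frac{A_0}{P^{n+1}_0}-\frac{A_0}{P^n_0}\Big\|_p,\qquad\mathbb E^0\sum_y|j^{n+1}_{0y}-j^n_{0y}|$$
decay geometrically in $n$, for each $p$. Thus $P=e^u$ has finite average load and finite $M_p$. It is balanced, because $f^n_0\to0$ in $L^1$. Proposition 1 gives the remaining statements. ∎

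### C. Proof of Theorem 3

Suppose that the infimum equals $\rho^\star$. We show that a change of the shadowing which is hard to detect statistically would shift the optimal $u$ by a constant over a large region.

**Step 1: an optimum and its moments.** Normalize a minimizing sequence with $M_p\le M$ by $\mathbb E^0[P_0^p]=1$. Since
$$|u_0|\le\log^+P_0+\log^+(A_0/P_0)+|\log A_0|,$$
its terms are bounded in $L^2(\mathbb P^0)$. By Proposition 1(iii), we may take them to be functions of $(\Phi,\xi)$. By Mazur's lemma, suitable convex combinations converge almost surely. Convexity and Fatou's lemma yield an optimal, hence balanced, $u=u(\Phi,\xi)$ with $M_p<\infty$. The variable $u_0$ has all moments.

Choose $q\in(1,p/2)$, with conjugate exponent $q'$, and put
$$W_{xy}=\big(j_{xy}/k(x-y)\big)^q+(1+|u_x|+|u_y|)^{2q'}.$$
Because $\eta>4$, the sum $\sum_y(1+|y|^2)k(y)$ has all moments. Consider the finite measure $\mu(\cdot)=\mathbb E^0\sum_y(1+|y|^2)k(y)(\cdot)$ on pairs $(0,y)$. By mass transport it is symmetric in the two endpoints. A variable attached to either endpoint with a finite Palm moment of order $p$ thus has finite $\mu$-moments of all lower orders. By (3),
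$$j_{xy}/k(x-y)\le CG_{xy}(1+r_x)^\eta\,(A_x/P_x)\,P_y ,$$
so Hölder's inequality shows that $W$ is $\mu$-integrable. Consequently,
$$\epsilon_K:=\mathbb E^0\sum_{|y|>K}|y|^2j_{0y}\xrightarrow[K\to\infty]{}0,\qquad\mathbb E\sum_{x,y}k(x-y)W_{xy}[\chi]^2\le C\int|\nabla\chi|^2\tag{17}$$
for compactly supported Lipschitz $\chi$. Also, $kW$ is almost surely summable over the pairs with an endpoint in a given bounded set.

**Step 2: changing the shadowing.** Fix a smooth $\psi_1:\mathbb R^2\to[0,1]$, equal to $1$ on $[-1,2]^2$ and to $0$ outside $[-2,3]^2$. For an integer $R$, put $\psi=\psi_1(\cdot/R)$ and
$$\xi'_{xy}=\xi_{xy}-\sigma^{-1}[\psi]_{xy}\,\mathbb 1\{|x-y|\le K\}.$$
Given $\Phi$, this is a deterministic shift of finitely many Gaussian variables. Its squared norm has mean at most $C_K$, uniformly in $R$. The Gaussian density formula and Cauchy–Schwarz give, for every event $\mathcal A$ and every $t>0$,
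$$\mathbb P((\Phi,\xi')\in\mathcal A)\le C_K/t+e^{t/2}\,\mathbb P((\Phi,\xi)\in\mathcal A)^{1/2}.\tag{18}$$
So almost sure properties pass to $(\Phi,\xi')$. For fixed $K$, so do limits in probability as $R\to\infty$.

Let $u',j',W'$ be the fields evaluated at $(\Phi,\xi')$. Put $d=u'-u-\psi$ and $h_{xy}=[\psi]\,\mathbb 1\{|x-y|>K\}$. Then $j'=je^{[d]+h}$, and both $j$ and $j'$ are balanced.

**Step 3: $d$ has small energy.** Write $j'-j=m[d]+j(e^h-1)$, where $0\le m\le3j+j'$ by the mean value theorem. For compactly supported $\chi$, balance gives $\sum(j'-j)[\chi^2d]=0$. Since $[d][\chi^2d]=[\chi d]^2-d_xd_y[\chi]^2$, this reads
$$\sum m[\chi d]^2=\sum m\,d_xd_y[\chi]^2-\sum j(e^h-1)[\chi^2d].\tag{19}$$
Young's inequality gives $(j+j')(1+|d_x|+|d_y|)^2\le Ck(W+W')$.

In the plane there are logarithmic cutoffs $0\le\chi_n\le1$, tending to $1$ pointwise, with $\sum_n\int|\nabla\chi_n|^2<\infty$. Along them, the first sum on the right of (19) tends to $0$ almost surely, by (17) and (18). The second converges by domination, since $h$ vanishes unless an endpoint lies in the support of $\psi$. With $t=[d]+h$, Fatou's lemma gives
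$$\sum j(e^t-1)(t-h)\le0,$$
and the sum converges absolutely.

Recall that $B(t)=e^t-1-t$ is convex, and note that $|h|\le1$. Hence $\sum jB(t)\le\sum jB(h)\le\sum jh^2$. Applying Cauchy–Schwarz to $B(t)=t^2\int_0^1(1-s)e^{st}ds$ gives $B(t)B(-t)\ge t^4/4$. Pairing $(x,y)$ with $(y,x)$, we obtain
$$\sum\bar a\,t^2\le2\sum jB(t),\qquad\sum\bar a\,h^2\le\sum jh^2 .$$
Therefore
$$\mathbb E\sum\bar a[d]^2\le6\,\mathbb E\sum jh^2\le6\epsilon_K\int|\nabla\psi_1|^2 .\tag{20}$$

**Step 4: the contradiction.** For $i\in\mathbb Z^2$, let $x(i)$ be the BS whose cell covers the largest part of $i+[0,1)^2$. For a field $w$, put
$$\mathcal D(w)=R^{-2}\sum_{i\in\mathbb Z^2\cap[0,R)^2}\big(w_{x(i)}-w_{x(i+4Re_1)}\big).$$
Let $X_i=(1+r_{x(i)})^2/\bar a_{x(i)x(i+e_1)}$ if the two BSs differ, and $X_i=0$ otherwise. The quantity $1/A_{x(i)}$ is at most the number of cells meeting the square, so (3) gives $\mathbb EX_i<\infty$.

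A BS $x$ equals $x(i)$ for at most $C(1+r_x)^2$ values of $i$. Telescoping along rows and using Cauchy–Schwarz,
$$|\mathcal D(d)|\le\frac CR\Big(\sum_{i\in[0,5R)\times[0,R)}X_i\Big)^{1/2}\Big(\sum\bar a[d]^2\Big)^{1/2}.$$
By (20), $\mathbb E|\mathcal D(d)|\le C\sqrt{\epsilon_K}$, with $C$ independent of $K$ and $R$.

Now fix $K$ and let $R\to\infty$. The field $u_{x(i)}$ is stationary and integrable, so $\mathcal D(u)\to0$ in probability by the mean ergodic theorem. By (18), $\mathcal D(u')\to0$ in probability as well. Also $\mathcal D(\psi)\to1$, since $|\psi(x(i))-\psi(i)|\le C|x(i)-i|/R$.

Thus $\mathcal D(d)\to-1$ in probability, and $1\le C\sqrt{\epsilon_K}$ for every $K$. This contradicts (17). ∎

## References

[1] R. Combes and E. Altman, "Flow-level performance of random wireless networks," arXiv:1307.7375, 2013.

[2] B. Błaszczyszyn, M. Jovanovic and M. K. Karray, "Performance laws of large heterogeneous cellular networks," arXiv:1411.7785.

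[3] C. K. Ho, D. Yuan, L. Lei and S. Sun, "On power and load coupling in cellular networks for energy optimization," arXiv:1402.5726.

[4] M. Chiang, C. W. Tan, D. Palomar, D. O'Neill and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, 2007.

[5] E. E. Osborne, "On pre-conditioning of matrices," *J. ACM*, 1960.

[6] D. Duan, H. Lyu and W. Powell, "Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges," arXiv:2604.23461.

[7] A. van Enter and C. Külske, "Nonexistence of random gradient Gibbs measures in continuous interface models in $d=2$," *Ann. Appl. Probab.*, 2008.

[8] P. Dario, M. Harel and R. Peled, "Random-field random surfaces," *Probab. Theory Related Fields*, 2023.

[9] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

[10] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, 1990.

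[11] A. Naddaf and T. Spencer, "Estimates on the variance of some homogenization problems," preprint, 1998.

[12] A. Gloria and F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations," *Ann. Probab.*, 2011.

[13] A. Giunti, C. Gu and J.-C. Mourrat, "Quantitative homogenization of interacting particle systems," arXiv:2011.06366.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
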